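# Tight Limits on Certifying the Mechanism of Regime Switching in Multi-Head Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention can enlarge a perturbation that would shrink if the attention weights were frozen. Do and Thai measure the dimension of this regime switch by counting eigenvalues, and attribute individual directions to query gating, key gating, either, or both jointly. We determine how far such a certificate can be extended to the **mechanism** of a whole subspace. For a sublayer of width $d$ with $H$ heads, we compute the largest dimension of a switching subspace with any prescribed mechanism in time $d^{O(H^2)}$. Our main result is that this exponent is optimal. Under the Exponential Time Hypothesis, the query-driven dimension cannot be computed in time $f(H)d^{o(H^2)}$, although key gating has rank at most $H$. We also determine the order of accuracy achievable in polynomial time. A spectral calculation estimates all four dimensions to within $H$, whereas error $cH$ is NP-hard for each of them, for an absolute constant $c>0$. Both lower bounds are realized by explicit softmax attention sublayers.

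## 1 Introduction

Editing or steering a Transformer often involves a family of perturbations and their linear combinations. It is useful to know whether the whole family will be amplified, and also which pathway amplifies it. For example, an effect that needs both query and key gating disappears when either pathway is frozen.

Do and Thai [1] provide a framework for these questions. They split the attention Jacobian into value transport, query gating and key gating. Inside a chosen subspace that transport contracts, one eigenvalue count gives the largest subspace that full attention expands. They also classify switching directions into four mechanisms, and report that about 80–90% of their sampled switches are query-driven. This classification is made one direction at a time and gives no guarantee for linear combinations. We therefore ask: ***Can the mechanism of a switching subspace be certified as efficiently as the switch itself?***

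The answer is governed by the number of heads $H$. Each head adds only one rank to key gating, which keeps the problem polynomial for fixed $H$. However, comparing the dynamics with and without key gating on a subspace introduces a free $H\times H$ matrix. We show that almost all of its entries can encode separate combinatorial choices. Our contributions are as follows.

- We give an exact max–min formula for the query-driven dimension, and compute all four mechanism dimensions in time $d^{O(H^2)}$ (Theorem 1).
- We prove a matching lower bound by encoding cliques of size $(H-1)^2$ in a sublayer with $H$ heads (Theorem 2).
- We show that, unless P = NP, the best additive error achievable in polynomial time is $\Theta(H)$ for every mechanism (Proposition 1 and Theorem 3).

## 2 Related Work

**Sensitivity and hardness of attention.** Attention Jacobians underlie the Lipschitz analysis of Kim et al. [2] and the switching theory of [1]. Recent hardness results concern evaluating Transformers [3] and bounding attention outputs when tokens vary in boxes [4]. In our problem the operating point is fixed and the Jacobians are given.

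**Common positive subspaces.** Karow [5] states a max–min principle for two quadratic forms. It is closely related to the description of higher-rank numerical ranges by Li and Sze [6]. Stott [7], refining a theorem of Kadison, parametrizes the maximal lower bounds of two symmetric matrices by $p\times q$ matrices, where $(p,q)$ is the signature of their difference. Lemma 1 is Karow's principle, and Lemma 2 adapts Stott's parametrization to positivity on subspaces. We prove both for completeness.

**Complexity of quadratic problems.** Grigoriev and Pasechnik [8], extending work of Barvinok, solve systems of a few quadratic equations in polynomial time. Their method tests for a $k$-dimensional mechanism subspace in time $d^{O(k^2)}$, but a query-driven subspace can have dimension proportional to $d$. Choosing one subspace for many quadratic objectives is known to be hard when their number is unbounded [9]. Reductions from Clique give optimal exponents for geometric problems such as norm maximization [10].

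**Positioning: four forms coupled by a low-rank pathway.** Our problem has only four forms, in two pairs that differ in rank at most $2H$. The new results are that $H$ controls the cost however large the subspace is, and that both the exponent $H^2$ and the error $H$ are necessary. Theorem 3 starts from the set-splitting problem used by Spielman and Zhang [11]. It also uses a spectral gap to control approximate commutants, a standard idea from quantum expanders [12].

## 3 Problem Setting

Consider a residual attention sublayer with $H\le d$ heads and tokens $x_i\in\mathbb R^d$. Head $a$ has scores $x_r^\top W_{QK}^a x_i$, softmax weights $\alpha^a_{ri}$ and value–output map $W_{VO}^a$. Let $\mu^a$ and $\Sigma^a$ be the attention-weighted mean and covariance of the tokens. For a perturbation of the query token $x_r$, the three pathways of [1] are

$$
\begin{gathered}
J_T=I+\sum_a\alpha^a_{rr}W^a_{VO},\qquad
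J_Q=\sum_aW^a_{VO}\Sigma^a(W^a_{QK})^\top,\\
J_K=\sum_a\alpha^a_{rr}W^a_{VO}(x_r-\mu^a)\,x_r^\top W^a_{QK}.
\end{gathered}\tag{1}
$$

In particular, $\operatorname{rank}J_K\le H$. Let $G_T,G_{T+Q},G_{T+K},G_{\rm full}$ be the growth operators $J^\top J-I$ of $J_T$, $J_T+J_Q$, $J_T+J_K$ and $J_T+J_Q+J_K$.

We identify symmetric matrices with quadratic forms. Write $n_+(A)$ for the number of positive eigenvalues of $A$. Write $D(A_1,\dots,A_s)$ for the largest dimension of a subspace on which all $A_i$ are positive definite. Unmarked matrix norms are operator norms.

**Definition 1 (Mechanism Dimensions).** The switching dimension is $D_{\rm sw}=D(-G_T,G_{\rm full})$. The dimension of mechanism $\mathsf m$ is

$$D_{\mathsf m}=D(-G_T,\;G_{\rm full},\;\sigma_QG_{T+Q},\;\sigma_KG_{T+K}),$$

with the following signs.

| Mechanism | Query-driven $\mathsf Q$ | Key-driven $\mathsf K$ | Either $\mathsf E$ | Joint $\mathsf J$ |
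|---|---|---|---|---|
| $(\sigma_Q,\sigma_K)$ | $(+,-)$ | $(-,+)$ | $(+,+)$ | $(-,-)$ |

These are the classes of [1] with strict inequalities throughout. Our lower bounds also hold if zero growth counts as failure of a pathway, as it does there. Algorithms receive rational Jacobians whose entries have at most $\beta$ bits.

Do and Thai's dimension $d_{\rm sw}$ counts only subspaces of a fixed contractive subspace $\mathcal S$, such as the negative eigenspace of $G_T$. We allow all subspaces because that restriction can miss every switch. Take $J_T=\operatorname{diag}(0,2)$, $J_Q=2e_1e_2^\top$ and $J_K=0$. Full attention annihilates $\mathcal S=\mathbb Re_1$. Yet the squared length of $(2,1)$ goes from $5$ to $4$ under transport and to $8$ under full attention. A direct sum of $k$ copies has $d_{\rm sw}=0$ and $D_{\mathsf Q}=k$.

## 4 Certification of Switching Mechanisms

### 4.1 Spectral Estimates from the Rank of Key Gating

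We first ask how much a spectrum reveals about the four mechanisms.

**Lemma 1 (Two Forms; Karow [5]).** For real symmetric $A,B$,
$$D(A,B)=\min_{0\le t\le1}n_+\big((1-t)A+tB\big).$$

**Proposition 1 (Estimates with Error $H$).** The number $D_{\rm sw}$ is computable in polynomial time, and
$$D_{\rm sw}-H\le D_{\mathsf Q}\le D_{\rm sw},\qquad 0\le D_{\mathsf K},D_{\mathsf E},D_{\mathsf J}\le H.$$

The inequalities hold because every switching direction in $\ker J_K$ is query-driven. The proofs are in Appendix A.

> **Insight.** Only query-driven switching can occupy more than $H$ dimensions. Do and Thai find a 47-dimensional switching subspace in GPT-2 Medium, which has 16 heads. That subspace must contain a purely query-driven subspace of dimension at least 31.

### 4.2 Exact Certification

To remove the error, we merge each pair of growth operators into a single operator with a matrix parameter. For an $h\times h$ matrix $\Theta$ with $\|\Theta\|<1$, put

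$$\Phi_\Theta=\begin{pmatrix}I&\Theta\\ \Theta^\top&I\end{pmatrix}\succ0 .$$

**Lemma 2 (Merging Two Forms).** Let $G$ be symmetric, let $L$ stack two $h\times d$ matrices $L_1,L_2$, and set $G_\Theta=G-L^\top\Phi_\Theta^{-1}L$. Then $G-L_1^\top L_1$ and $G-L_2^\top L_2$ are both positive definite on a subspace $V$ if and only if some $G_\Theta$ is positive definite on $V$.

Factor $J_K=YZ$, where $Z$ has $H$ rows. For any $J$, the matrices $Z_\pm=\frac12\big(Y^\top(2J+J_K)\pm Z\big)$ satisfy

$$\|(J+J_K)v\|^2-\|Jv\|^2=\|Z_+v\|^2-\|Z_-v\|^2 .$$

Lemma 2 therefore applies, with $h=H$, to the pair $(-G_T,-G_{T+K})$ and to the pair $(G_{T+Q},G_{\rm full})$. Denote the merged operators by $A_\Xi$ and $B_\Theta$, respectively.

**Theorem 1 (Exact Mechanism Dimensions).** We have
$$D_{\mathsf Q}=\max_{\|\Xi\|,\|\Theta\|<1}\ \min_{0\le t\le1}\ n_+\big((1-t)A_\Xi+tB_\Theta\big).\tag{2}$$
All four mechanism dimensions can be computed in time $d^{O(H^2)}\beta^{O(1)}$.

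Formula (2) has $2H^2+1$ real variables regardless of the dimension sought. Appendix A turns this observation into an algorithm. We next show that no algorithm achieves an exponent of smaller order.

## 5 Limits of Mechanism Certification

### 5.1 From Operators to Attention Sublayers

A lower bound must use operators that attention can produce. Up to padding and one extra head, the rank of key gating is the only restriction.

**Lemma 3 (Realization).** Let $J_T,J_Q,J_K$ be rational $N\times N$ matrices with $\operatorname{rank}J_K\le h$, where $h\ge1$, and put $s=\lceil N/h\rceil$. In polynomial time one can construct a sublayer whose Jacobians are $J_T\oplus I$, $J_Q\oplus0$ and $J_K\oplus0$. It has $H=h+1$ heads of dimension $2s+1$, width $(2s+1)H$, and $2s+2$ tokens. Its mechanism dimensions equal those of the given triple.

### 5.2 Optimality of the Exponent

The Exponential Time Hypothesis (ETH) asserts that 3-SAT on $n$ variables requires time $2^{\Omega(n)}$.

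**Theorem 2 (The Exponent $H^2$ Is Necessary).** Let $h\ge2$, and let a graph with $n\ge h^2$ vertices and at least one edge be given. In polynomial time one can construct an integer $k$ and a sublayer with $H=h+1$ heads and width $O(h^4n^4)$ such that

$$D_{\mathsf Q}\ge k\iff\text{the graph has a clique of size }h^2.$$

Hence computing $D_{\mathsf Q}$ is W[1]-hard with parameter $H$. Under ETH, it cannot be done in time $f(H)(d\beta)^{o(H^2)}$ for any computable $f$.

The proof, in Appendix B, stores one vertex in each entry of $\Theta$. Different values of $t$ test different disjunctions of inequalities $p^\top\Theta q\ge c$. These tests have rank one, but they suffice to impose an arbitrary relation between any two entries.

> **Insight.** The eigenvalue count of [1] costs the same for every number of heads. Requiring the subspace to be query-driven, and no longer confining it to $\mathcal S$, raises the optimal exponent to order $H^2$. Dropping $\mathcal S$ alone does not cause this, since $D_{\rm sw}$ remains computable in polynomial time.

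### 5.3 Optimality of the Additive Error

Theorem 2 leaves room for a fast estimate that is off by only a few dimensions. Our last result excludes this, even within the fixed subspace used in [1].

**Theorem 3 (Error of Order $H$ Is Necessary).** There is an absolute $c>0$ such that, for each $\mathsf m\in\{\mathsf Q,\mathsf K,\mathsf E,\mathsf J\}$, estimating $D_{\mathsf m}$ to within $cH$ is NP-hard. This holds with four tokens and heads of dimension three. It also holds when subspaces must lie in the negative eigenspace $\mathcal S$ of $G_T$, and transport removes at least 95% of the squared length of every vector in $\mathcal S$.

The proof, in Appendix C, forces any nearly optimal subspace to lie close to the graph of an orthogonal matrix. That matrix must in turn be close to a diagonal sign matrix, which encodes a Boolean assignment.

> **Insight.** Proposition 1 simply discards the $H$ dimensions seen by key gating. Up to a constant factor, no polynomial-time method has a better worst-case error unless P = NP, even when every reversal in $\mathcal S$ is severe.

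## 6 Conclusion

Under standard complexity assumptions, computing the mechanism dimensions has exponent $\Theta(H^2)$, and estimating them in polynomial time has additive error $\Theta(H)$. These are worst-case statements about constructed sublayers, and trained models may be easier. The instances of Theorem 2 have inverse-polynomial growth margins, while those of Theorem 3 have constant margins. We have not determined the optimal exponent for $\mathsf K$, $\mathsf E$ or $\mathsf J$ alone, or for subspaces confined to $\mathcal S$.

---

## A. PROOFS OF THE CERTIFICATES

### A.1 Two Forms

**Proof of Lemma 1.** A subspace positive for $A$ and $B$ is positive for every convex combination. This proves "$\le$".

Conversely, let $k\ge1$ be the minimum. By compactness, the $k$th eigenvalues of the convex combinations are bounded away from zero. We may therefore subtract a small multiple of $I$ from both forms and make a smaller generic perturbation. This decreases both forms and keeps $n_+\ge k$. So assume that $A,B$ are invertible and that $A^{-1}B$ has simple eigenvalues. Its real eigenlines and the real planes of its conjugate eigenvalue pairs are then mutually orthogonal for both forms.

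On each plane, every nontrivial real combination of $A$ and $B$ is nondegenerate. It is also indefinite, since a path of such combinations joins it to its negative. The plane thus contributes one to $n_+$ for every $t$. Choose coordinates with $A=2xy$ and $B=ax^2+2bxy+cy^2$. Indefiniteness of $B-bA$ gives $ac<0$, say $a>0$. Then $(1,y)$ is positive for both forms when $y>0$ is small.

Take one common positive vector from each plane and from each line positive for both forms. Suppose $k'>0$ more are needed. After scaling, the remaining lines that are ever positive have values $\alpha_i-t$ or $t-\omega_j$, where

$$1>\alpha_1\ge\alpha_2\ge\dots>0,\qquad 0<\omega_1\le\omega_2\le\dots<1.$$

At least $k'$ of these values are positive for every $t$. Taking $t=0$ and $t=1$ shows that each list has at least $k'$ members. If $i+j=k'+1$, then $\alpha_i>\omega_j$, since otherwise at most $k'-1$ values would be positive at $t=\alpha_i$. The sum of the two corresponding vectors has value $\alpha_i-\omega_j>0$ for both forms. This gives $k'$ further vectors, and all $k$ are mutually orthogonal for both forms. ∎

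**Proof of Lemma 2.** For $z=(z_1,z_2)$,
$$z^\top\Phi_\Theta^{-1}z=\max_y\,(2y^\top z-y^\top\Phi_\Theta y)\ge\max(\|z_1\|^2,\|z_2\|^2).$$
Hence $G_\Theta\preceq G-L_i^\top L_i$ for both $i$.

Conversely, suppose both forms are positive definite on $V$. Then so is $G$. Let $\bar L,\bar L_1,\bar L_2$ represent the restrictions to $V$ in a $G$-orthonormal basis, so that $\|\bar L_i\|<1$. For $\Theta=\bar L_1\bar L_2^\top$ we have $\|\Theta\|<1$ and
$$\Phi_\Theta-\bar L\bar L^\top=(I-\bar L_1\bar L_1^\top)\oplus(I-\bar L_2\bar L_2^\top)\succ0.$$
Thus $\|\Phi_\Theta^{-1/2}\bar L\|<1$, which says that $G_\Theta$ is positive definite on $V$. ∎

### A.2 Algorithms

**Proof of Theorem 1.** Lemma 2 gives $D_{\mathsf Q}=\max_{\Xi,\Theta}D(A_\Xi,B_\Theta)$, and Lemma 1 gives (2).

Multiply the matrix in (2) by $\det\Phi_\Xi\det\Phi_\Theta>0$. Its entries become polynomials of degree $O(H)$ in $2H^2+1$ variables. The coefficients of its characteristic polynomial have degree $O(dH)$ and can be computed in time $d^{O(H^2)}\beta^{O(1)}$. Their signs determine $n_+$ by Descartes' rule, since all roots are real. The conditions $\|\Xi\|,\|\Theta\|<1$ are sign conditions on the leading minors of $\Phi_\Xi,\Phi_\Theta$. So "$D_{\mathsf Q}\ge k$" is a sentence $\exists(\Xi,\Theta)\,\forall t$ about the signs of $O(d)$ polynomials.

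Renegar [13, Theorem 1.1] decides a sentence with two quantifier blocks of sizes $n_1,n_2$ and $m$ integer polynomials of degree at most $\Delta$. The cost is $(m\Delta)^{O(n_1n_2)}$ times a polynomial in the bit length and in the cost of evaluating the sign condition. This gives the stated bound.

The other three dimensions are at most $H$, as shown below. If $A_1,\dots,A_4$ are the four forms and $k\le H$, then $D_{\mathsf m}\ge k$ exactly when the system
$$X^\top A_iX=I_k+Z_i^\top Z_i\qquad(1\le i\le4)$$
has a solution with $X\in\mathbb R^{d\times k}$ and $Z_i\in\mathbb R^{k\times k}$. By [8, Theorem 1.2], solvability of $s$ quadratic equations in $N$ unknowns is decidable in time $N^{O(s)}$ times a polynomial in the bit length. Here $s=O(H^2)$ and $N=O(dH)$. ∎

**Proof of Proposition 1.** By Lemma 1, computing $D_{\rm sw}$ needs the sign computation above with the single variable $t$, which takes polynomial time. On $\ker J_K$, the forms $G_T$ and $G_{T+K}$ agree, as do $G_{T+Q}$ and $G_{\rm full}$. Every switching direction there has type $\mathsf Q$. Since this kernel has codimension at most $H$, intersecting with it gives $D_{\mathsf Q}\ge D_{\rm sw}-H$. A subspace of any other type meets it only in zero, and so has dimension at most $H$. ∎

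## B. PROOF OF THE OPTIMAL EXPONENT

### B.1 Realization by Softmax Attention

**Proof of Lemma 3.** Embed $\mathbb R^N$ in $\mathbb R^d$ and choose coordinate vectors $e_0,\dots,e_s$ orthogonal to it. Use the $n=2s+2$ tokens $\pm e_i$, with the query $x_r=e_0$ placed last. Within $\mathbb R^N$, write

$$n(J_T-I)=\sum_{a=1}^hV_a,\qquad J_Q=\sum_{a=1}^h\sum_{i=1}^sy_{ai}q_{ai}^\top,\qquad J_K=\sum_{a=1}^hy_{a0}q_{a0}^\top,$$

with $\operatorname{rank}V_a\le s$. For $a\le h$, set

$$W^a_{VO}=V_a+\sum_{i=0}^sy_{ai}e_i^\top,\qquad W^a_{QK}=n\,e_0q_{a0}^\top+(s+1)\sum_{i=1}^sq_{ai}e_i^\top .$$

The last head has $W_{QK}=0$ and $W_{VO}=-\sum_{a,i}y_{ai}e_i^\top$. All these matrices have rank at most $2s+1$.

Every score is zero. Hence all attention weights are $1/n$, the means vanish, and $\Sigma^a=\frac1{s+1}\sum_ie_ie_i^\top$. Substitution in (1) gives the stated Jacobians.

The four growth operators are the given ones extended by zero. Projection to $\mathbb R^N$ preserves their values and is injective on any subspace where $G_T$ is negative definite. The mechanism dimensions therefore agree. ∎

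### B.2 Encoding Disjunctions

A *literal* in an unknown $X\in\mathbb R^{h\times h}$ is an inequality $p^\top Xq\ge c$ with $p,q\in\mathbb Z^h$ and $c\in\mathbb Z$. A *clause* is a disjunction of two literals, possibly equal. *Relaxing* a system replaces every $c$ by $c-1$.

**Lemma 4.** Let $m$ clauses be given, with an integer $R\ge h$ bounding all $\|p\|,\|q\|,|c|$. Put $k=m+2h$. In time polynomial in $k$ and $\log R$, one can construct rational $2k\times2k$ matrices $J_T,J_Q,J_K$ with $\operatorname{rank}J_K\le h$ such that:

- **(a)** if some $X$ with $\|X\|\le R$ satisfies all clauses, then $D_{\mathsf Q}\ge k$;
- **(b)** if no real $X$ satisfies all relaxed clauses, then $D_{\mathsf Q}<k$.

**Proof.** Put $\eta=1/(32R^5)$ and $\delta=\eta^2$.

*Step 1: from literals to tests.* A *test* is a pair $(\ell,b)\in\mathbb R^{2h}\times\mathbb R$. Its value at a $2h\times2h$ matrix $M$ is $b-\ell^\top M\ell$. Replace each literal by the test
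$$\ell=(p,q),\qquad b=\|\ell\|^2-2\eta c+\eta.$$
Add $2h$ guard clauses, the $i$th consisting of two copies of $(e_i,\,1+3\eta^2R^2)$. There are now $k$ clauses.

If $\|\Theta\|\le\frac12$, the Neumann series gives $\|\Phi_\Theta^{-1}-\Phi_{-\Theta}\|\le2\|\Theta\|^2$. So if $\Theta=\eta X$ and $\|\Theta\|^2\le4\eta^2R^3$, the value of a literal at $\Phi_\Theta^{-1}$ is

$$2\eta(p^\top Xq-c)+\eta+\mathrm{err},\qquad|\mathrm{err}|\le16\eta^2R^5=\eta/2.\tag{3}$$

In case (a), take $\Theta=\eta X$ and $M=\Phi_\Theta^{-1}$, so that $\|M\|\le2$. The guards have value at least $\eta^2R^2$. By (3), every clause then has a test of value at least $\delta$.

In case (b), we claim that for every $\|\Theta\|<1$ there is an $M$ with $0\preceq M\preceq\Phi_\Theta^{-1}$ and $\|M\|\le4h$ at which both tests of some clause have value at most $-\delta$. Let $\nu$ be the largest diagonal entry of $\Phi_\Theta^{-1}$, and take $M=\min(1,2/\nu)\Phi_\Theta^{-1}$. Its trace is at most $4h$.

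- If $\nu\ge1+4\eta^2R^2$, a guard has value at most $-\delta$.
- Otherwise $M=\Phi_\Theta^{-1}$. Its upper left block is $(I-\Theta\Theta^\top)^{-1}\succeq I+\Theta\Theta^\top$, so $\|\Theta\|_F^2\le4h\eta^2R^2$ and (3) applies. The matrix $\Theta/\eta$ violates some relaxed clause, whose two tests therefore have value below $-\eta/2\le-\delta$.

*Step 2: from tests to a pencil.* Let $(\ell_{ji},b_{ji})$, $i=1,2$, be the tests of clause $j$. Put
$$\kappa=20khR^2,\qquad\varepsilon=\delta/(6\kappa),\qquad g=\varepsilon^2\delta/2.$$
On vectors $v=(v_{ji})\in\mathbb R^{2k}$, define

$$A(v)=2\sum_jv_{j1}v_{j2},\qquad G(v)=-2\sum_jj\,v_{j1}v_{j2}+\varepsilon^2\sum_{j,i}b_{ji}v_{ji}^2,\qquad Lv=\varepsilon\sum_{j,i}v_{ji}\ell_{ji}.$$

For symmetric $M$ with $\|M\|\le4h$, the form $P_\lambda=\lambda A+G-L^\top ML$ equals

$$P_\lambda(v)=2\sum_j(\lambda-j)v_{j1}v_{j2}+\varepsilon^2v^\top Fv.\tag{4}$$

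The diagonal entries of $F$ are the values of the tests at $M$, and $\|F\|\le3R^2+16khR^2\le\kappa$. We establish two facts.

**(i)** *If every clause has a test of value at least $\delta$, then for each real $\lambda$ we have $P_\lambda\succeq gI$ on some $k$-dimensional subspace.*

Let $j\in\{1,\dots,k\}$ be nearest to $\lambda$. In each of the other $k-1$ coordinate planes, the first sum in (4) has an eigenvector with eigenvalue at least $\frac12$. Let $u$ lie in the span of these eigenvectors. Let $w$ lie on the axis of a test of clause $j$ with value at least $\delta$. Then

$$P_\lambda(u+w)\ge(\tfrac12-\varepsilon^2\kappa)\|u\|^2-2\varepsilon^2\kappa\|u\|\|w\|+2g\|w\|^2\ge g\|u+w\|^2.$$

Here we used $\varepsilon^2\kappa\le\frac1{36}$ and $2\varepsilon^2\kappa\|u\|\|w\|\le\frac1{18}\|u\|^2+g\|w\|^2$.

**(ii)** *If both tests of clause $j$ have value at most $-\delta$, then for some $\lambda\in[0,k+1]$ we have $P_\lambda\preceq-gI$ on a $(k+1)$-dimensional subspace.*

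Take $\lambda=j-\varepsilon^2F_{j1,j2}$. This cancels the off-diagonal entry in plane $j$, so $P_\lambda\preceq-2gI$ on that whole plane. Apply the same estimate to $-P_\lambda$, with $w$ in this plane and $u$ in the span of the negative eigenvectors of the other planes.

*Step 3: from the pencil to three forms.* Split $L$ as in Lemma 2, and put
$$B=G-L_1^\top L_1,\qquad C=G-L_2^\top L_2,\qquad\gamma=g/(2k+4).$$

In case (a), use $\Theta$ and $M$ from Step 1. By (i), the form
$$\lambda(A-\gamma I)+(G_\Theta-\gamma I)=P_\lambda-(1+\lambda)\gamma I$$
has at least $k$ positive eigenvalues for $0\le\lambda\le2k+2$. For larger $\lambda$, it is positive definite on the subspace $\{v_{j1}=v_{j2}\text{ for all }j\}$, where $P_\lambda\succeq(\lambda-k-1)I$. The form $A-\gamma I$ is also positive definite there. By Lemma 1, and Lemma 2 applied to $G-\gamma I$, we have $A,B,C\succ\gamma I$ on a common $k$-dimensional subspace.

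In case (b), suppose that $A,B,C\succ-\gamma I$ on a $k$-dimensional subspace $V$. Lemma 2, applied to $G+\gamma I$, gives $\Theta$ with $G_\Theta\succ-\gamma I$ on $V$. Take $M\preceq\Phi_\Theta^{-1}$ from Step 1. For every $\lambda\in[0,k+1]$,
$$P_\lambda\succeq\lambda A+G_\Theta\succ-gI\quad\text{on }V.$$
This contradicts (ii), because subspaces of dimensions $k$ and $k+1$ in $\mathbb R^{2k}$ share a nonzero vector. So no such $V$ exists.

*Step 4: from three forms to Jacobians.* The matrix $Z=(L_1+L_2)^\top(L_1-L_2)$ has rank at most $h$ and symmetric part $C-B$. Each of $A,B,Z,B+Z$ has norm at most $k+1$. With $\theta=\gamma/(4(k+1)^2)$, set

$$J_T=I-\theta A,\qquad J_Q=\theta A+\theta^2B,\qquad J_K=\theta^2Z.$$

Expanding shows that
$$-\frac{G_T}{2\theta},\qquad-\frac{G_{T+K}}{2\theta},\qquad\frac{G_{T+Q}}{2\theta^2},\qquad\frac{G_{\rm full}}{2\theta^2}$$
differ from $A,A,B,C$, respectively, by at most $3\theta(k+1)^2<\gamma$ in norm. Both conclusions now follow from Step 3. ∎

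### B.3 Encoding a Clique

**Proof of Theorem 2.** Let $z=p^\top Xq$, and let $\mathcal Z=\{z_1<\dots<z_s\}$ be a set of integers. The constraint $z\in\mathcal Z$ is expressed by the clauses

$$z\ge z_1,\qquad z\le z_s,\qquad(z\le z_i\ \text{ or }\ z\ge z_{i+1})\quad(1\le i<s).$$

Multiply every inequality by $\rho=6n^3$. The relaxed clauses then imply $\operatorname{dist}(z,\mathcal Z)\le1/\rho$.

Label the vertices $0,\dots,n-1$, and constrain every entry of $X$ to this set. For each pair of distinct positions $(a,b)$ and $(a',b')$, consider

$$(e_a+ne_{a'})^\top X(e_b+n^2e_{b'})=X_{ab}+nX_{a'b}+n^2X_{ab'}+n^3X_{a'b'}.\tag{5}$$

Constrain this number to the integers in $[0,n^4)$ whose first and last of four base-$n$ digits are adjacent vertices. The identity (5) is also valid when $a=a'$ or $b=b'$. There are $O(h^4n^4)$ clauses, and we may take $R=6n^7$.

A clique of size $h^2$, written into the entries of $X$, satisfies all clauses and has $\|X\|\le hn\le R$.

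Conversely, suppose $X$ satisfies the relaxed clauses. Round each entry to the nearest vertex. The expression (5) changes by at most $4n^3/\rho$, so it becomes an integer within $5/6$ of its allowed set. It therefore belongs to that set. Any two rounded entries are thus adjacent, and they form a clique of size $h^2$.

Lemmas 4 and 3 complete the reduction. Clique is W[1]-hard, and under ETH a clique of size $q$ cannot be detected in time $f(q)n^{o(q)}$ [14]. Adding universal vertices raises $q$ to the next square. Since $d$ and $\beta$ are bounded by a fixed polynomial in $n$, both consequences follow. ∎

## C. PROOF OF THE OPTIMAL ADDITIVE ERROR

All implied constants in this appendix are absolute. We use two known results.

**Set splitting** ([11, Lemma 3.2], building on Guruswami). An instance consists of four-element sets of $\pm1$ variables, with each variable in at most three sets. A set is satisfied if its variables sum to zero. For some $\gamma_0>0$, it is NP-hard to distinguish satisfiable instances from those in which every assignment fails at least a $\gamma_0$ fraction of the sets.

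**Property (T)** (Kazhdan; see [15, Theorem A]). In any orthogonal representation of $SL_3(\mathbb Z)$, the distance from a vector $u$ to the invariant vectors is $O(\max_g\|gu-u\|)$. Here $g$ ranges over the six matrices $I+e_ie_j^\top$ with $i\ne j$.

### C.1 From Assignments to Orthogonal Matrices

**Lemma 5.** For some absolute $\xi>0$, the following is NP-hard. Given rational orthogonal matrices $T_1,\dots,T_8$ and a rational orthogonal projection $P$, all of order $N$, distinguish these cases:

- **(Yes)** Some orthogonal $U$ commutes with every $T_a$ and has $PUP=0$.
- **(No)** No $U$ with $\|U\|\le1$ makes all of $N-\|U\|_F^2$, $\|UT_a-T_aU\|_F^2$ and $\|PUP\|_F^2$ at most $\xi N$.

**Proof.** Take a set-splitting instance with $m$ sets, and index $\mathbb R^n$ by its $n=4m$ variable occurrences. By taking disjoint copies, assume $n\ge1/\xi$. Let $P_0$ average the four coordinates of each set. Let $\Pi$ cyclically permute the occurrences of each variable.

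Choose a prime $p\in[n,2n]$. The group $SL_3(\mathbb Z)$ acts doubly transitively on the $r=p^2+p+1$ points of the projective plane over $\mathbb F_p$. Let $\pi_1,\dots,\pi_6$ be the permutation matrices of its six generators.

Choose $w_1,\dots,w_n\in\{\pm1\}^r$ that pairwise differ in at least $r/4$ places. Rows of the largest Sylvester–Hadamard matrix of order at most $r$, padded with ones, have this property. With $N=nr$, set

$$T_a=I\otimes\pi_a\ \ (a\le6),\qquad T_7=\bigoplus_j\operatorname{diag}(w_j),\qquad T_8=\Pi\otimes I,\qquad P=P_0\otimes I.$$

A satisfying assignment gives signs $s\in\{\pm1\}^n$, and $U=\operatorname{diag}(s)\otimes I$ witnesses (Yes).

Conversely, suppose some $U$ meets all the bounds in (No). Average $U$ under conjugation by the group. By double transitivity, the average has the form $X\otimes(I-\Delta)+Y\otimes\Delta$, where $\Delta$ projects onto constant vectors and $\|X\|,\|Y\|\le1$. It differs from $X\otimes I$ by at most $4n\le4\xi N$ in squared Frobenius norm. Property (T) now gives $\|U-X\otimes I\|_F^2=O(\xi N)$. Approximate commutation with $T_7$ yields

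$$r\sum_{i\ne j}X_{ij}^2\le\sum_{i,j}X_{ij}^2\|w_i-w_j\|^2=O(\xi N).$$

Hence $\|U-\operatorname{diag}(z)\otimes I\|_F^2=O(\xi N)$, where $z_j=X_{jj}\in[-1,1]$.

Let $s_j\in\{\pm1\}$ be a sign of $z_j$. Since $\|U\|_F^2\ge(1-\xi)N$,
$$\sum_j(s_j-z_j)^2\le\sum_j(1-z_j^2)=O(\sqrt\xi\,n).$$
For $S=\operatorname{diag}(s)$, both $\|S\Pi-\Pi S\|_F^2$ and $\|P_0SP_0\|_F^2$ are therefore $O(\sqrt\xi\,m)$. A variable with inconsistent signs contributes at least $4$ to the first quantity. A set with nonzero sum contributes at least $1/4$ to the second.

Give each variable the sign of its first occurrence. This assignment fails only $O(\sqrt\xi\,m)$ sets, which is fewer than $\gamma_0m$ for small $\xi$. ∎

### C.2 From Orthogonal Matrices to Subspaces

Put $k=10N$ and divide $\mathbb R^k$ into ten blocks. Let $\mathcal T$ be the symmetric block matrix whose nonzero blocks on or above the diagonal are
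$$\mathcal T_{a,10}=I\quad(a\le9),\qquad\mathcal T_{a,a+1}=T_a\quad(a\le8).$$
Then $\|\mathcal T\|\le9$. For $a\le9$, let $E_a=F_a$ project onto the first $a$ blocks. Put
$$E_{10}=I_{9N}\oplus P,\qquad F_{10}=I_{9N}\oplus(I-P),\qquad E=\sum_{a=1}^{10}E_a,\qquad F=\sum_{a=1}^{10}F_a.$$
On $(x,y)\in\mathbb R^k\oplus\mathbb R^k$, define

$$A_0=\|x\|^2-\|y\|^2,\qquad C_1=y^\top Fy-x^\top Ex,\qquad C_2=y^\top\mathcal Ty-x^\top\mathcal Tx,$$

and let $A_i=\varepsilon C_i-A_0$ for $i=1,2$.

**Lemma 6.** For a sufficiently small absolute rational $\varepsilon\in(0,\frac1{10}]$, the following hold. In case (Yes), $A_0,A_1,A_2\succeq0$ on a $k$-dimensional subspace. In case (No), every subspace on which $A_0,A_1,A_2\succeq-\varepsilon^2I$ has dimension less than $(1-\varepsilon)k$.

**Proof.** In case (Yes), take the graph $y=(I_{10}\otimes U)x$. There $A_0=C_2=0$, and $C_1$ has matrix $0\oplus(I-P-U^\top PU)$ in the coordinates $x$. This is positive semidefinite, because $PUP=0$ makes the projections $P$ and $U^\top PU$ mutually orthogonal.

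In case (No), suppose the three inequalities hold on a subspace $V$ with $\dim V\ge(1-\varepsilon)k$. On $V$ they imply
$$|A_0(v)|\le11\varepsilon\|v\|^2,\qquad C_i(v)\ge-2\varepsilon\|v\|^2.$$
So $V$ is the graph of a map with singular values $1+O(\varepsilon)$, defined on a subspace $V_0\subseteq\mathbb R^k$ of codimension at most $\varepsilon k$. Extend the isometric polar factor of this map to an orthogonal matrix $\hat U$ on $\mathbb R^k$. Then

$$M_1=\hat U^\top F\hat U-E,\qquad M_2=\hat U^\top\mathcal T\hat U-\mathcal T$$

are at least $-O(\varepsilon)I$ on $V_0$. Each has bounded norm and at most $\varepsilon k$ eigenvalues below $-O(\varepsilon)$. Its negative part therefore has trace $O(\varepsilon k)$. Since $E$ and $9I+\mathcal T$ are bounded and positive semidefinite,

$$\operatorname{tr}(EM_1)\ge-O(\varepsilon k),\qquad\operatorname{tr}\big((9I+\mathcal T)M_2\big)\ge-O(\varepsilon k).\tag{6}$$

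Write $X\approx Y$ for $\|X-Y\|_F^2=O(\varepsilon N)$. The second trace in (6) equals $-\frac12\|\mathcal T\hat U-\hat U\mathcal T\|_F^2$, so $\mathcal T\hat U\approx\hat U\mathcal T$. The first trace equals

$$\sum_{a,b=1}^{10}\Big[\operatorname{tr}(E_a\hat U^\top F_b\hat U)-\operatorname{rank}E_{\min(a,b)}\Big].$$

The trace of a product of two projections is at most the rank of either. Since $F_b=E_b$ whenever $b<a$, every term is nonpositive. The terms with $a=b$ equal $-\|(I-F_a)\hat UE_a\|_F^2$. Hence $(I-F_a)\hat UE_a\approx0$ for every $a$.

For $a\le9$, orthogonality gives $\|E_a\hat U(I-E_a)\|_F=\|(I-E_a)\hat UE_a\|_F$. So $\hat U\approx U_1\oplus\dots\oplus U_{10}$, where the $U_a$ are its diagonal blocks. Commutation with $\mathcal T$ now gives $U_a\approx U_{10}$ for $a\le9$ and $T_aU_{a+1}\approx U_aT_a$ for $a\le8$. The relation $(I-F_{10})\hat UE_{10}\approx0$ gives $PU_{10}P\approx0$.

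Thus $\|U_{10}\|\le1$, and every quantity listed in (No) is $O(\varepsilon N)$ for $U=U_{10}$. This is a contradiction when $\varepsilon$ is small compared with $\xi$. ∎

### C.3 From Subspaces to Mechanisms

**Proof of Theorem 3.** Let $\tilde A_i=A_i+\frac12\varepsilon^2I$, so that $\|\tilde A_i\|\le3$, and put $\theta=\varepsilon^2/20$. Let $\Omega$ be a direct sum of $k$ plane rotations with cosine $3/5$ and sine $4/5$. For the signs of mechanism $\mathsf m$, define the Jacobians by

$$
\begin{aligned}
J_T+J_Q+J_K&=I+\theta\tilde A_0,\\
J_T+J_Q&=\Omega(I+\sigma_Q\theta\tilde A_1),\\
J_T+J_K&=\Omega^\top(I+\sigma_K\theta\tilde A_2).
\end{aligned}
$$

Since $\Omega+\Omega^\top-I=\frac15I$, we have $\|J_T\|\le\frac15+9\theta$ and hence $\|J_T\|^2<0.05$. Transport removes at least 95% of the squared length of every vector in $\mathbb R^{2k}$.

After division by $2\theta$, the forms $G_{\rm full}$, $\sigma_QG_{T+Q}$ and $\sigma_KG_{T+K}$ differ from $\tilde A_0,\tilde A_1,\tilde A_2$ by at most $9\theta/2<\varepsilon^2/4$ in norm. Lemma 6 therefore gives $D_{\mathsf m}\ge k$ in case (Yes) and $D_{\mathsf m}<(1-\varepsilon)k$ in case (No).

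Apply Lemma 3 to these $2k\times2k$ matrices with $h=2k$. The resulting sublayer has $H=2k+1\le3k$ heads of dimension three and four tokens. Its negative eigenspace $\mathcal S$ is the original $\mathbb R^{2k}$, so confining subspaces to $\mathcal S$ does not change $D_{\mathsf m}$. An estimate with error at most $\varepsilon H/6$ distinguishes the two cases. The theorem follows with $c=\varepsilon/6$. ∎
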